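# Can Truncated Backpropagation Learn Beyond Its Window?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Recurrent neural networks (RNNs) are usually trained by truncated backpropagation through time (TBPTT), which differentiates through only the last $K$ steps. Guarantees for TBPTT typically treat truncation as a small bias, so they need decaying gradients and a window that covers the network's memory.

We show that wide tanh RNNs with Gaussian initialization need neither. At gain at most one, TBPTT with *any* window, even $K=1$, competes with every network near the initialization. It uses $n^{1+o(1)}$ examples, where $\Omega(n)$ are necessary for every algorithm, and the overhead does not depend on the sequence length $L$. A window of one learns constant-degree polynomials of all $L$ tokens with time, width and sample size polynomial in $L$. We also prove a regret bound for $K=1$ at *every* gain, including gains at which the exact gradient explodes.

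## 1 Introduction

Truncation is as old as the training of RNNs. Elman [7] differentiated through a single step, and Williams and Peng [17] through a sliding window of $K$ steps. The same shortcut is now used for equilibrium and looped models [8, 19], and experiments report that one step can suffice [13]. Two basic questions about it lack a general answer.

1. (Convergence). With $K$ held fixed, does TBPTT reach a small loss?
2. (Memory). Can it learn dependencies much longer than $K$, and at what cost in examples?

On convergence, the known positive results mostly control the bias of the gradient. Miller and Hardt [14] assume contractive dynamics. Aicher, Foti and Fox [1] assume geometric decay of gradients and obtain stationary points once $K$ is large enough. Schiller and Müller [15] bound the gradient error under exponential decay of Jacobians. Massé and Ollivier [12] prove local convergence with a growing window. Fung et al. [8] show that the one-step update of a contractive equilibrium model is a descent direction, under a conditioning assumption. Closest to our setting, Lam, Sirignano and Spiliopoulos [9] derive a kernel limit for truncated training when the hidden units interact only through a mean-field average. Without assumptions, TBPTT can diverge [16].

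On memory, wide nonlinear RNNs provably learn functions of a whole sequence [3, 4, 11], but these results use the exact gradient. Two obstacles stand in the way of extending them.

- The discarded gradient is not small. In a network that remembers $L$ tokens, the truncated gradient may carry only a $K/L$ fraction of the squared norm of the exact one.
- Truncation does not freeze the past. The recurrent matrix is shared, so each update also changes the steps outside the window, and the algorithm ignores this effect.

We answer both questions for fully connected tanh RNNs of polynomial width. The discarded part of the gradient is large, but it is almost orthogonal to every update that TBPTT makes. The retained part is almost as expressive as the whole.

## 2 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $a=b\pm e$ for $|a-b|\le e$. The letters $C,c$ denote positive absolute constants, and $C_p$ depends only on $p$. Throughout, $\phi=\tanh$ and $Z\sim\mathcal N(0,1)$.

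Let $\mathcal E_\psi(v,v',w)=\mathbb E\,\psi(u)\psi(u')$, where $(u,u')$ is centered Gaussian with variances $v,v'$ and covariance $w$. With $a_j(v)=\mathbb E\,\phi^{(j)}(\sqrt vZ)$, Mehler's formula gives

$$\mathcal E_\phi=\sum_{j\ge1}\frac{a_j(v)a_j(v')}{j!}w^j,\qquad w\,\mathcal E_{\phi'}=\sum_{j\ge1}\frac{a_j(v)a_j(v')}{(j-1)!}w^j. \tag{2.1}$$

By Gaussian integration by parts, $\mathcal E_\phi$ and $\mathcal E_{\phi'}$ are $C$-Lipschitz and $\partial_w^i\mathcal E_\phi=\mathcal E_{\phi^{(i)}}$. In particular $|\partial_w\mathcal E_\phi|\le1$.

**Function complexity.** We write $\mathcal K\preceq\mathcal K'$ if $\mathcal K'-\mathcal K$ is positive semidefinite (PSD). The kernel norm $\|f\|_{\mathcal K}$ is the least $R$ with $f\otimes f\preceq R^2\mathcal K$.

**Fact 2.1.** *If $ff^\top\preceq\sum_iA_iA_i^\top$, then $f=\sum_iA_iw_i$ with $\sum_i\|w_i\|^2\le1$.*

This is Douglas's factorization lemma for the block matrix $[A_1\ A_2\ \cdots]$.

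## 3 Problem Formulation

A *stream* consists of unit vectors $x_1,\dots,x_T\in\mathbb R^d$, divided into one or more consecutive episodes. Let $x^{(t)}$ be the string of tokens from the start of the current episode through step $t$. Among the steps, $N$ are *labelled*, and each of these carries a convex $1$-Lipschitz loss $\ell_t:\mathbb R\to\mathbb R$. The stream is arbitrary, but is fixed before the weights are drawn.

We call a stream *episodic* if it has $N$ episodes of length $L$, each labelled only at its last step.

### 3.1 Our Learner Network and Algorithm

Fix a width $m$, a gain $g>0$ and an input scale $\sigma\in(0,1]$. Let $M\in\mathbb R^{m\times(m+d)}$ have i.i.d. $\mathcal N(0,1)$ entries. Independently, let $b$ be uniform on $\{\pm m^{-1/2}\}^m$. Put $\lambda=m^{-1/10}$. With weights $M+\Delta_t$ at step $t$, the network computes

$$z_t=\big(gh_{t-1}/\sqrt m,\ \sigma x_t\big),\quad u_t=(M+\Delta_t)z_t,\quad h_t=\phi(u_t),\quad y_t=\lambda b^\top h_t. \tag{3.1}$$

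At the start of an episode, $h_{t-1}$ is replaced by $0$. Let $D_t=\operatorname{diag}\phi'(u_t)$. The recurrent matrix $V_t$ is $g/\sqrt m$ times the first $m$ columns of $M+\Delta_t$, and $V$ is its initial value. The standard choice $g=1$ gives $\|V\|\to2$ as $m\to\infty$, so it is not a contraction.

**Algorithm 1** (TBPTT with window $K\le T$). Set $\Delta_1=0$. At each step, compute (3.1). If the step is unlabelled, keep the weights. Otherwise compute

$$\delta_{t,0}=D_tb,\qquad \delta_{t,k}=D_{t-k}V_{t-k+1}^\top\delta_{t,k-1},\qquad G_t=\sum_{0\le k<K}\delta_{t,k}z_{t-k}^\top,$$

and set $\Delta_{t+1}=\Delta_t-(\eta/\lambda)\,\ell_t'(y_t)\,G_t$, where $\ell_t'$ is a subgradient.

Sums over lags always stop at the start of the episode. Hidden states are not recomputed after an update, and the readout $b$ is never trained. On episodic streams, $K=L$ gives exact SGD.

### 3.2 Concept Classes

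Our first class, $\mathcal F_R$, consists of all functions computed by (3.1) with a fixed shift satisfying $\|\lambda\Delta\|_F\le R$. This is the usual benchmark for over-parameterized training.

Our other classes are kernel balls. Define the variances

$$v_0=0,\qquad v_{t+1}=\mathcal V(v_t),\qquad \mathcal V(v)=\sigma^2+g^2\,\mathbb E\,\phi(\sqrt vZ)^2.$$

For a string $x$, let $x^{-k}$ be $x$ without its last $k$ tokens. The following kernels are zero when either string is empty:

$$\begin{aligned}
S(x,x')&=\sigma^2\langle x_{\rm last},x'_{\rm last}\rangle+g^2H(x^{-1},x'^{-1}),\\
H(x,x')&=\mathcal E_\phi\big(v_{|x|},v_{|x'|},S(x,x')\big),\qquad \dot H(x,x')=\mathcal E_{\phi'}\big(v_{|x|},v_{|x'|},S(x,x')\big),\\
\pi_k(x,x')&=g^{2k}S(x^{-k},x'^{-k})\prod_{i=0}^k\dot H(x^{-i},x'^{-i}),\qquad \Theta_K=\sum_{k<K}\pi_k.
\end{aligned}$$

Here $\Theta_\infty$ is the recurrent neural tangent kernel [2] with a frozen readout. On strings of length $L$, the diagonal of $\Theta_K$ is a constant, which we call $\kappa_K$.

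Keeping only the linear part of the memory gives

$$\begin{aligned}
\Gamma(x,x')&=\sigma^2\langle x_{\rm last},x'_{\rm last}\rangle+g^2a_1(v_{|x|-1})a_1(v_{|x'|-1})\,\Gamma(x^{-1},x'^{-1}),\\
\Psi(x,x')&=\Gamma(x,x')\,\mathcal E_{\phi'}\big(v_{|x|},v_{|x'|},\Gamma(x,x')\big).
\end{aligned}$$

By (2.1), the Schur product theorem and induction on length, all these kernels are PSD, $\Gamma\preceq S$, and $\Psi\preceq\Theta_1\preceq\Theta_K$.

## 4 Our Result: Truncation Is Almost Free

"With high probability" means with probability $1-e^{-\Omega(\log^2m)}$ over $M$ and $b$. Sums of losses run over labelled steps.

**Theorem 1.** *Let $g,\sigma,\varepsilon\in(0,1]$, let $p\ge1$ be an integer, and suppose $n=R^2\kappa_\infty/\varepsilon^2\ge1$. Consider an episodic stream with*

$$N\ge C_p\,n^{1+1/p},\qquad m\ge\mathsf{poly}(N,L,R,1/\sigma,1/\varepsilon).$$

*For every window $K\ge1$, Algorithm 1 with $\eta=\varepsilon/(4\kappa_K)$ satisfies, with high probability,*

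$$\frac1N\sum_t\ell_t(y_t)\le\min_{F\in\mathcal F_R}\frac1N\sum_t\ell_t\big(F(x^{(t)})\big)+\varepsilon.$$

*Conversely, suppose $N\le n/3$ and $m$ is as above. With high probability, there is a random episodic stream on which every online learner exceeds this minimum by more than $\varepsilon$ in expectation.*

The next theorem covers arbitrary streams and, for a window of one, arbitrary gains.

**Theorem 2.** *Consider any stream, and assume one of the following:*

*(a) $g\le1$, $K$ is arbitrary, and $\mathcal K=\Theta_K$;*

*(b) $g$ is arbitrary, $K=1$, and $\mathcal K=\Psi$.*

*Let $\kappa$ be the maximum of $\Theta_K(x^{(t)},x^{(t)})$ over labelled steps. Put $\nu=1$ if the stream is episodic and $\nu=K^{3/2}$ otherwise. If $\eta=R/\sqrt{\nu\kappa N}$ and $m\ge\mathsf{poly}(T,R,g,1/\sigma)$, then with high probability every $f$ with $\|f\|_{\mathcal K}\le R$ satisfies*

$$\sum_t\ell_t(y_t)\le\sum_t\ell_t\big(f(x^{(t)})\big)+2R\sqrt{\nu\kappa N}+m^{-1/20}.$$

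**Corollary 4.1** (polynomials). *Let $j$ be a fixed odd integer and $f(x)=\langle\mathcal T,(x_{L-q},\dots,x_L)^{\otimes j}\rangle$, with $\|\mathcal T\|_F\le1$ and $q<L$. On episodic streams, Algorithm 1 at polynomial width has average regret at most $\varepsilon$ against $f$ in each of these cases:*

*(a) $g=1$, $\sigma=1/L$, any $K$, and $N\ge C_jKL^{2j-1}/\varepsilon^2$;*

*(b) any fixed $g$ and $\sigma$, $K=1$, and $N\ge C_{g,\sigma,j,q}/\varepsilon^2$.*

If the tokens have a nonzero constant coordinate, every polynomial of degree at most $j$ in these tokens is a multiple of such an $f$. Hence every continuous function of them is learnable.

### 4.1 Our Contribution, Interpretation, and Discussion

**Sample complexity.** The constant $C_p$ does not depend on $L,K,d,g$ or $\sigma$. Thus no method, with or without exact gradients, improves on a window of one by more than a factor $n^{o(1)}$ for the class $\mathcal F_R$. For i.i.d. episodes, the usual online-to-batch conversion turns our bounds into bounds on the expected population risk of a random iterate.

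**Long-range dependencies.** By Corollary 4.1a, a window of one learns to recall the first of $L$ tokens from $O(L/\varepsilon^2)$ examples. In this setting the truncated and exact gradients have cosine $O(L^{-1/2})$, by Lemma C.1 and (5.2).

**Exploding gradients.** Theorem 2b assumes no stability. At large gain the exact-gradient complexity $\kappa_\infty\|f\|_{\Theta_\infty}^2$ is exponential in $L$ even when $f$ is the last token (Proposition E.1). The sample size in Corollary 4.1b does not depend on $L$.

**Looped networks.** Repeating one token $L$ times gives a weight-tied network with input injection, and $K=1$ is its Jacobian-free update [8]. Corollary 4.1b with $q=0$ shows that this update learns every continuous function, whether or not the iteration approaches a fixed point.

**Scope.** The weights stay near initialization, and the width is a large polynomial. The network learns to use memory that its initialization already provides. We do not show that TBPTT creates new memory, and we do not treat the combination $K\ge2$, $g>1$.

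### 4.2 Conclusion

In wide random RNNs, the window limits neither convergence nor the range of the dependencies that can be learned. As far as we know, these are the first polynomial-time learning guarantees for fixed-window TBPTT on fully connected nonlinear RNNs at standard initialization.

# Proof Outline

The proof has three steps.

1. We expand the kernels over forests and show that the normalized $\Theta_K$ nearly dominates the normalized $\Theta_\infty$ (Section 5).
2. We show that $y_t$ is close to $\langle\lambda\Delta_t,G_t\rangle$. For $g\le1$, this follows from orthogonality between lags (Section 6). For $K=1$, it holds because training only ever multiplies $M$ from the right (Section 7).
3. TBPTT is then approximately online gradient descent on the features $G_t$ (Sections 8 and 9).

The appendices prove the required properties of random initialization.

We write $P$ for a quantity bounded by $(T+R+g+1/\sigma+\log m)^C$, which may change from line to line. The notation $a\approx a'$ means $|a-a'|\le Pm^{-3/10}$, entrywise for matrices. We abbreviate $S(x^{(t)},x^{(s)})$ to $S_{ts}$, and likewise for other kernels. Since $\kappa\ge1/P$, we have $\eta\le P$.

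A bar marks the *frozen run*, in which every $\Delta_t$ is zero. Its hidden states do not depend on $b$.

## 5 Existence of a Good Comparator Through Forests

The correspondence between compositional kernels and branching processes appears in Liang and Tran-Bach [10]. We use it to compare windows.

**Lemma 5.1** (window comparison). *Let $g,\sigma\le1$ and $r\ge1$. On strings of length $L$,*

$$\Theta_\infty\preceq Cr^2\frac{\kappa_\infty}{\kappa_K}\Theta_K+E,$$

*where $E$ is PSD and $E(x,x)\le C_p\kappa_\infty r^{-2p}$ for every $p\ge1$.*

*Proof.* **Forests.** Expand $H$ by (2.1), substitute the definition of each factor $S$, and repeat. This gives $H=\sum_Fw_F$, summed over nonempty ordered forests with depths in $\{0,\dots,L-1\}$. The kernel $w_F$ is the product of the following factors:

- $a_j(v_L)^2/j!$, where $j$ is the number of roots;
- $\sigma^2\langle x_{L-k},x'_{L-k}\rangle$ for each leaf at depth $k$;
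- $g^2a_j(v_{L-k-1})^2/j!$ for each node at depth $k$ with $j\ge1$ children.

Each $w_F$ is PSD with constant diagonal.

Multiply every factor $S$ at depth $k$ by $s$ and differentiate at $s=1^-$. By the chain rule, the result is $\pi_k$. In the expansion, this operation multiplies $w_F$ by the number of nodes at depth $k$. Termwise differentiation is justified by monotone convergence on the diagonal and by $|w_F(x,x')|\le w_F(x,x)$. Hence

$$\Theta_K=\sum_Fn_K(F)\,w_F, \tag{5.1}$$

where $n_K(F)$ counts the nodes of depth less than $K$.

Define the measure $\mu(F)=w_F(x,x)/v_L$, whose mass is at most one. Let $\mathrm{ht}(F)$ be the number of levels of $F$ and $\mathrm{lf}(F)$ its number of leaves.

**Height.** We have $0\le\mathcal V'=g^2\,\mathbb E[\phi'^2+\phi\phi'']\le1$. So $v_t$ is nondecreasing and concave in $t$, and $v_t\ge v_L/2$ for $t\ge L/2$. Since $v_t\le2$, the number $\dot H_t=\mathbb E\,\phi'(\sqrt{v_t}Z)^2$ satisfies

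$$\max\{c,1-2v_t\}\le\dot H_t\le1-cv_t.$$

Put $\beta=1-g^2+v_L\le3$ and $\tau=\min\{L,1/\beta\}$. Then $1-2\beta\le g^2\dot H_t\le1$ for $t\le L$, and $g^2\dot H_t\le e^{-c\beta}$ for $L/2\le t\le L$.

On the diagonal, $\pi_k=v_{L-k}\dot H_L\prod_{i=1}^kg^2\dot H_{L-i}$ for $k<L$, and $\pi_k=0$ afterwards. Therefore $\pi_k\le Cv_Le^{-ck/\tau}$ for all $k$, and $\pi_k\ge cv_L$ for $k\le\tau/4$. Summing gives

$$\kappa_\infty\ge c\tau v_L,\qquad\kappa_K\le C\min\{K,\tau\}v_L. \tag{5.2}$$

Also $\mu(\mathrm{ht}>k)\le\pi_k/v_L\le Ce^{-ck/\tau}$. So the $i$-th moment of $\mathrm{ht}/\tau$ under $\mu$ is at most $C_i$.

**Leaves.** On the diagonal, give each leaf an extra factor $s$. The total weight of the trees rooted at position $t$ then obeys

$$A_1(s)=\sigma^2s,\qquad A_{t+1}(s)=\sigma^2s+g^2\mathcal E_\phi\big(v_t,v_t,A_t(s)\big).$$

We claim that $\alpha_i(t)=A_t^{(i)}(1^-)\le C_iv_t$ for all $i,t\ge1$. This holds at $t=1$.

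Take $i=1$. From $\phi(u)^2\ge u^2-\frac23u^4$ we get $\sigma^2\le v_{t+1}-g^2(v_t-2v_t^2)$. For $C_1\ge\max\{1,2/c\}$, induction on $t$ gives

$$\alpha_1(t+1)\le\sigma^2+g^2(1-cv_t)C_1v_t\le v_{t+1}+(C_1-1)v_t\le C_1v_{t+1}.$$

For $i\ge2$, Faà di Bruno's formula and the claim for smaller $i$ give

$$\alpha_i(t+1)\le(1-cv_t)\alpha_i(t)+C_i'v_t^2.$$

The claim follows with $C_i=C_i'/c$.

The generating function of $\mathrm{lf}$ under $\mu$ is $\mathcal E_\phi(v_L,v_L,A_L(s))/v_L$. So the $i$-th moment of $\mathrm{lf}$ is also at most $C_i$.

**Splitting.** Call $F$ good if $\mathrm{lf}\le r$ and $\mathrm{ht}\le r\tau$. Every forest has $n_\infty\le\mathrm{lf}\cdot\mathrm{ht}$ and $n_K\ge\min\{K,\mathrm{ht}\}$. By (5.2), a good forest therefore has

$$n_\infty/n_K\le r^2\tau/\min\{K,\tau\}\le Cr^2\kappa_\infty/\kappa_K.$$

Let $E=\sum_{F\text{ not good}}n_\infty(F)w_F$. The moment bounds give

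$$E(x,x)\le\tau v_Lr^{-2p}\int\max\{\mathrm{lf},\mathrm{ht}/\tau\}^{2p+2}\,d\mu\le C_p\kappa_\infty r^{-2p}.$$

Now apply (5.1). ∎

## 6 Coupling at Gain at Most One

**Lemma 6.1.** *In case (a) of Theorem 2, with high probability, all labelled $t,s$ satisfy*

$$\langle G_t,G_s\rangle\approx(\Theta_K)_{ts},\qquad|y_t-\langle\lambda\Delta_t,G_t\rangle|\le\nu\eta\kappa+P\lambda.$$

*Proof.* Put $\bar G_{t,k}=\bar\delta_{t,k}\bar z_{t-k}^\top$, for all lags $k$ within the episode. Lemmas B.1 and C.1 give

$$\langle\bar G_{t,k},\bar G_{s,k'}\rangle\approx\mathbb 1_{k=k'}\,(\pi_k)_{ts}. \tag{6.1}$$

Set $\omega=(1+\eta T(\sqrt\kappa+1))/\lambda$. If the shifts up to time $t$ have Frobenius norm at most $\omega$, Lemma D.1 gives

$$\Big\|G_t-\sum_{k<K}\bar G_{t,k}\Big\|_F\le P\omega^2/\sqrt m\le Pm^{-3/10}. \tag{6.2}$$

Then $\|G_t\|_F\le\sqrt\kappa+1$ at labelled steps, so the next shift also has norm at most $\omega$. By induction, (6.2) holds throughout. Together with (6.1), it proves the first claim.

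Lemmas B.1b and D.1b give

$$y_t=\sum_{k\ge0}\langle\lambda\Delta_{t-k},\bar G_{t,k}\rangle\pm P\lambda.$$

Each $\lambda\Delta_{t-k}$ is a combination of at most $T$ matrices $G_s$, with coefficients bounded by $\eta$. By (6.1) and (6.2), every term with $k\ge K$ is $\approx0$.

In the remaining terms, replace $\Delta_{t-k}$ by $\Delta_t$. This changes nothing on an episodic stream. In general, by Cauchy–Schwarz, it costs at most

$$\sum_{k<K}k\eta\max_s\|G_s\|_F\,\|\bar G_{t,k}\|_F\le K^{3/2}\eta\kappa+P\lambda.$$

One more use of (6.2) proves the second claim. ∎

## 7 Coupling at Arbitrary Gain

For $g>1$, the trained hidden states need not stay close to the frozen ones. We therefore work with the trained run directly, and bound its Gram matrix only from below.

**Lemma 7.1.** *In case (b) of Theorem 2, with high probability, on the labelled steps,*

$$\big(\langle G_t,G_s\rangle\big)_{t,s}\succeq\Psi-Pm^{-3/10}I,\qquad\|G_t\|_F^2\approx(\Theta_1)_{tt},\qquad y_t=\langle\lambda\Delta_t,G_t\rangle\pm P\lambda.$$

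*Proof.* **Output.** Every row of $G_s=D_sbz_s^\top$ has norm at most $(g+1)/\sqrt m$. Thus

$$\|\Delta_tz_t\|_\infty\le P/(\lambda\sqrt m). \tag{7.1}$$

Taylor expansion around $u_t$, with $\|b\|_1=\sqrt m$, gives

$$y_t=\lambda b^\top\phi(Mz_t)+\lambda b^\top D_t\Delta_tz_t\pm P/(\lambda\sqrt m).$$

The first term is $\pm P\lambda$ by Lemma B.1b. The second is $\langle\lambda\Delta_t,G_t\rangle$.

**Memory.** Let $\hat S_{ts}=\langle z_t,z_s\rangle$ and $X_{ts}=\langle x_t,x_s\rangle$, indexed by all $T$ steps. Let $B$ be the weighted shift with $B_{t,t-1}=g\,a_1(S_{t-1,t-1})$, except that row $t$ is zero when $t$ starts an episode.

Apply Lemma B.1a to $\hat S_{ts}=\sigma^2X_{ts}+g^2\langle h_{t-1},h_{s-1}\rangle/m$ and expand by (2.1). Every term of the expansion is PSD. Keeping the linear term and using Lemma B.1c, we get

$$\hat S\succeq\sigma^2X+B\hat SB^\top-Pm^{-3/10}I.$$

By (2.1), $g^2a_1(v_i)^2v_i\le v_{i+1}$. Products of these ratios telescope, so $\|B^k\|^2\le(g^2+1)/\sigma^2$ for every $k$. Moreover, $B^T=0$ and $\Gamma=\sigma^2\sum_kB^kX(B^k)^\top$. Iterating the inequality $T$ times gives

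$$S':=\hat S+\gamma I\succeq\Gamma\qquad\text{for some }0\le\gamma\le Pm^{-3/10}.$$

**Gram matrix.** By Lemma B.1a and Lipschitz continuity,

$$\langle G_t,G_s\rangle=\hat S_{ts}\,\frac{\operatorname{tr}(D_tD_s)}m\approx S'_{ts}\,\mathcal E_{\phi'}(S'_{tt},S'_{ss},S'_{ts}).$$

Its diagonal is $\approx(\Theta_1)_{tt}$ by Lemma B.1c. Since $S'\succeq\Gamma\succeq0$, every entrywise power of $S'$ dominates the same power of $\Gamma$. By (2.1), the matrix on the right therefore dominates the matrix with entries $\Gamma_{ts}\mathcal E_{\phi'}(S'_{tt},S'_{ss},\Gamma_{ts})\approx\Psi_{ts}$. ∎

## 8 Optimization: Proof of Theorem 2

Let $f_t=f(x^{(t)})$ on the labelled steps. We use only that this vector satisfies $ff^\top\preceq R^2\mathcal K$. By Lemma 6.1 or 7.1,

$$ff^\top\preceq R^2\Big(\big(\langle G_t,G_s\rangle\big)_{t,s}+Pm^{-3/10}I\Big).$$

Fact 2.1 yields a matrix $Y^*$ with $\|Y^*\|_F\le R$ and $f_t=\langle Y^*,G_t\rangle\pm Pm^{-3/20}$.

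Put $Y_t=\lambda\Delta_t$. Convexity and the same lemmas give

$$\ell_t(y_t)-\ell_t(f_t)\le\ell_t'(y_t)\langle Y_t-Y^*,G_t\rangle+\nu\eta\kappa+P\lambda.$$

Since $Y_{t+1}=Y_t-\eta\ell_t'(y_t)G_t$, the first term on the right is at most

$$\frac{\|Y_t-Y^*\|_F^2-\|Y_{t+1}-Y^*\|_F^2}{2\eta}+\frac\eta2\|G_t\|_F^2.$$

This inequality holds pathwise, so $Y^*$ may depend on the whole run. Summing, the regret is at most

$$\frac{R^2}{2\eta}+\frac32\nu\eta\kappa N+P\lambda\le2R\sqrt{\nu\kappa N}+m^{-1/20}.\qquad∎$$

## 9 Proofs of Theorem 1 and Corollary 4.1

*Proof of Theorem 1.* Put $\bar G_t=\sum_{k<L}\bar G_{t,k}$. By Lemmas B.1b and D.1b, simultaneously for all $F\in\mathcal F_R$, with $\Delta$ the shift defining $F$,

$$F(x^{(t)})=f_t\pm P\lambda,\qquad f_t=\langle\lambda\Delta,\bar G_t\rangle. \tag{9.1}$$

By (6.1), $ff^\top\preceq R^2(\Theta_\infty+Pm^{-3/10}I)$.

Apply Lemma 5.1 with $r=C_p'n^{1/(2p)}$, and then Fact 2.1. For large enough $C_p'$ and $m$, we obtain $f=f'+f''$ with

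$$\|f''\|_\infty\le\varepsilon/4,\qquad f'f'^\top\preceq\frac{Cr^2n\varepsilon^2}{\kappa_K}\Theta_K\preceq R_1^2\Theta_K,\qquad R_1=\frac\varepsilon4\sqrt{\frac N{\kappa_K}}.$$

The second domination uses $N\ge C_pn^{1+1/p}$. The argument of Section 8 with radius $R_1$ has step size $\varepsilon/(4\kappa_K)$. It gives average regret at most $\varepsilon/2+m^{-1/20}$ against $f'$. With (9.1), this proves the upper bound.

For the converse, repeat one string and let $\ell_t(y)=s_ty$ with independent uniform signs. Every online learner has expected loss zero. By (6.1) and (9.1), the outputs of $\mathcal F_R$ on this string come within $P\lambda$ of both $R\sqrt{\kappa_\infty}$ and $-R\sqrt{\kappa_\infty}$. Khintchine's inequality gives $\mathbb E|\sum_ts_t|\ge\sqrt{N/2}$. So the expected average regret is at least $\varepsilon\sqrt{n/(2N)}-P\lambda>\varepsilon$. ∎

*Proof of Corollary 4.1.* The function $\phi'$ is the Fourier transform of the positive density $\varrho(\xi)=\xi/(2\sinh(\pi\xi/2))$. For odd $j$, it follows that $|a_j(v)|=\int\xi^{j-1}e^{-v\xi^2/2}\varrho(\xi)\,d\xi$ is positive and decreasing in $v$.

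On strings of length $L$,

$$\Psi\succeq\frac{a_j(v_L)^2}{(j-1)!}\Gamma^j,\qquad\Gamma=\sigma^2\sum_{k<L}\theta_k\langle x_{L-k},x'_{L-k}\rangle,\qquad\theta_k=\prod_{i=1}^kg^2a_1(v_{L-i})^2,$$

where the power is entrywise. Hence

$$\|f\|_{\Theta_K}^2\le\|f\|_\Psi^2\le\frac{(j-1)!}{a_j(v_L)^2}\Big(\sigma^2\min_{k\le q}\theta_k\Big)^{-j}.$$

In case (a), $v_t\le t\sigma^2\le1/L$ and $a_1(v_t)\ge1-1/L$. Thus $\theta_k\ge e^{-2}$ and $\kappa_K\le K/L$. In case (b), $v_t\le g^2+1$ bounds both the norm and $\kappa_1$ independently of $L$. Apply Theorem 2. ∎

# Appendix

## A Gaussian Conditioning Review

The following is the Gaussian conditioning technique of [6], used for RNNs in [3, 4].

Let $G$ be a standard Gaussian matrix with at least $n$ columns. Call $q_1,\dots,q_n$ *adaptive queries* if each $q_i$ is determined by $Gq_1,\dots,Gq_{i-1}$ and by side information independent of $G$. Let $U$ be their Gram–Schmidt basis. When a query is linearly dependent on earlier ones, choose a new orthogonal unit vector by a fixed rule.

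**Lemma A.1.** *The matrix $\Xi=GU$ is standard Gaussian and independent of the side information. Given both, $G(I-UU^\top)$ is distributed as $G'(I-UU^\top)$ for a fresh standard Gaussian $G'$.*

*Proof.* Use induction on $n$. Given the past, the next basis vector is fixed and orthogonal to the earlier ones. Its image is therefore standard Gaussian, and independent of the action of $G$ on the remaining orthogonal complement. ∎

Thus $Gq=\Xi U^\top q$ and $\|U^\top q\|=\|q\|$ for every $q$ in the span of the queries.

## B Random Initialization: Basic Properties

**Lemma B.1** (forward pass). *Consider the frozen run, or Algorithm 1 with $K=1$, at any gain. Put $\hat S_{ts}=\langle z_t,z_s\rangle$. With high probability, for all $t,s$:*

*(a) $\langle\psi(u_t),\psi(u_s)\rangle/m\approx\mathcal E_\psi(\hat S_{tt},\hat S_{ss},\hat S_{ts})$ for $\psi\in\{\phi,\phi'\}$;*

*(b) $|b^\top\phi(Mz_t)|\le P$;*

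*(c) $\hat S_{tt}\approx S_{tt}$;*

*(d) if $g\le1$, then $\hat S_{ts}\approx S_{ts}$.*

*Proof.* Neither run multiplies by $M^\top$. So $z_1,\dots,z_T$ are adaptive queries to $M$, with side information $b$, and they have norm at most $g+1$.

The ball of radius $g+1$ in $\mathbb R^T$ has an $m^{-2}$-net of size $e^P$. Hoeffding's inequality on this net, with $\|\Xi\|\le3\sqrt m$, gives for all $a,a'$ in the ball

$$\tfrac1m\langle\psi(\Xi a),\psi(\Xi a')\rangle=\mathcal E_\psi\big(\|a\|^2,\|a'\|^2,\langle a,a'\rangle\big)\pm P/\sqrt m,\qquad|b^\top\phi(\Xi a)|\le P.$$

Take $a=U^\top z_t$ and $a'=U^\top z_s$, and use the deterministic bound (7.1). This proves (a) and (b).

Within an episode, (a) gives $\hat S_{t+1,t+1}\approx\mathcal V(\hat S_{tt})$. The map $\mathcal V$ is increasing, and $\mathcal V(\theta v)\le\theta\mathcal V(v)$ for $\theta\ge1$. So it does not expand the distance $|\log v-\log v'|$. All variances are at least $\sigma^2$, so each step adds at most $Pm^{-3/10}$ to this distance. This proves (c).

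For (d), parts (a) and (c) and $|\partial_w\mathcal E_\phi|\le1$ show that each step multiplies the covariance error by at most $g^2$ and adds at most $Pm^{-3/10}$. ∎

For $s<t$ in one episode, define

$$Q_{t,s}=V\bar D_{t-1}V\cdots\bar D_{s+1}V,\qquad J_{t,s}=Q_{t,s}\bar D_s,\qquad J_{t,t}=I.$$

Then $\bar\delta_{t,k}=J_{t,t-k}^\top\bar D_tb$. The next proof uses the block argument of [4].

**Lemma B.2** (Jacobians). *Let $g\le1$. With high probability:*

*(a) all $\|J_{t,s}\|$ and $\|Q_{t,s}\|$ are at most $P$;*

*(b) all entries of $Q_{t,s}$ and of $Q_{t,s}^\top\bar D_tb$ are at most $P/\sqrt m$ in absolute value.*

*Part (a) also holds if $V$ is replaced by a copy independent of the matrices $\bar D_t$.*

*Proof.* We may assume $T\ge2$. Fix $s<t$, and split the coordinates into at most $T^3$ blocks of size at most $\lceil m/T^3\rceil$.

For one block, first query $M$ along the frozen run. Then propagate each basis vector of the block through $Q_{t,s}$, padding the queries with $d$ zeros. There are at most $2m/T^2$ queries, so $\|\Xi\|\le(1+2/T)\sqrt m$ with high probability. Since $\|\bar D_i\|\le1$, the restriction of $Q_{t,s}$ to the block has norm at most $(1+2/T)^T\le e^2$. Summing over blocks proves (a). For an independent copy, treat the $\bar D_i$ as side information.

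For (b), propagate a single basis vector, using at most $2T$ queries. Each entry of the resulting column is $g/\sqrt m$ times the inner product of a row of $\Xi$ with a vector of norm at most $e^2$. All rows of $\Xi$ have norm at most $P$ with high probability. The bound on $Q_{t,s}^\top\bar D_tb$ follows from (a) and Hoeffding's inequality in $b$. ∎

## C Random Initialization: Orthogonality Between Lags

Allen-Zhu and Li [3, Lemma C.1] proved that backward signals of different lags are nearly orthogonal, for a ReLU network on one input sequence. Infinite-width versions appear in [2, 20]. We need a quantitative version across different sequences.

**Lemma C.1.** *Let $g\le1$. With high probability, for all admissible $t,s,k,k'$,*

$$\langle\bar\delta_{t,k},\bar\delta_{s,k'}\rangle\approx\mathbb 1_{k=k'}\,g^{2k}\prod_{i=0}^k\dot H_{t-i,s-i}.$$

*Proof.* Let $U$ be the basis for the $T$ queries of the frozen run. With an independent copy $M'$ of $M$, set

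$$\tilde M=M'UU^\top+M(I-UU^\top).$$

By Lemma A.1, $\tilde M$ is standard Gaussian and independent of $b$ and all $\bar D_t$. Define $\tilde V,\tilde J,\tilde\delta$ from $\tilde M$ and the same $\bar D_t$ and $b$.

The matrix $V-\tilde V$ has rank at most $T$. So $J_{t,s}-\tilde J_{t,s}$ has rank at most $T^2$, and by Lemma B.2 its norm is at most $P$. It is independent of $b$. Hoeffding's inequality along its singular vectors gives $\|\bar\delta_{t,k}-\tilde\delta_{t,k}\|\le P/\sqrt m$.

The vectors $\tilde\delta_{t,k}$ are at most $T^2$ adaptive queries to $\sqrt m\,\tilde V^\top/g$. Hence $\tilde V^\top\tilde\delta_{t,k}=g\,\Xi a_{t,k}/\sqrt m$, where the $a_{t,k}$ have the same inner products as the $\tilde\delta_{t,k}$ and have norm at most $P$. The matrix $\Xi$ is independent of $b$ and the $\bar D_t$. For each of the $T^2$ matrices $A=\bar D_i\bar D_j$, entrywise concentration gives

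$$\Big\|\frac{\Xi^\top A\Xi}m-\frac{\operatorname{tr}A}mI\Big\|\le\frac P{\sqrt m},\qquad\|\Xi^\top Ab\|\le P.$$

Also $\operatorname{tr}A/m\approx\dot H_{ij}$ by Lemma B.1. Consequently, for $k,k'\ge1$,

$$\langle\tilde\delta_{t,k},\tilde\delta_{s,k'}\rangle\approx g^2\dot H_{t-k,s-k'}\langle\tilde\delta_{t,k-1},\tilde\delta_{s,k'-1}\rangle,\qquad\langle\tilde\delta_{t,k},\tilde\delta_{s,0}\rangle\approx0,$$

while $\langle\tilde\delta_{t,0},\tilde\delta_{s,0}\rangle\approx\dot H_{ts}$. All multipliers lie in $[0,1]$, so the errors only add when we iterate. ∎

## D Stability: After Perturbing the Weights

**Lemma D.1.** *Let $g\le1$ and $1\le\omega\le P/\lambda$. On the event of Lemma B.2, the following hold for every $t$ and all shifts with $\|\Delta_1\|_F,\dots,\|\Delta_t\|_F\le\omega$:*

*(a) $\|u_t-\bar u_t\|\le P\omega$ and $\|z_t-\bar z_t\|\le P\omega/\sqrt m$;*

*(b) $b^\top(h_t-\bar h_t)=\sum_{k\ge0}\bar\delta_{t,k}^\top\Delta_{t-k}\bar z_{t-k}\pm P\omega^2/\sqrt m$;*

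*(c) $\|\delta_{t,k}-\bar\delta_{t,k}\|\le P\omega^2/\sqrt m$ for all admissible $k$.*

*Proof.* We work within one episode.

(a) Put $e_t=u_t-\bar u_t$ and write $h_t-\bar h_t=\bar D_te_t+r_t$. Coordinatewise, $|r_t|\le\min\{|e_t|,|e_t|^2\}$. Unrolling the recursion gives $e_t=e_t'+e_t''$, where

$$e_t'=\sum_{s\le t}J_{t,s}\Delta_sz_s,\qquad e_t''=\sum_{s<t}Q_{t,s}r_s.$$

Since $\|z_s\|\le2$, there is a fixed $\rho\le P\omega$ bounding every $\|e_t'\|$. We show by induction that $\|r_t\|\le2\rho+1$.

Suppose this holds before time $t$. Then $\|e_s''\|,\|e_s\|\le P\omega$ for $s\le t$, so $\|r_s\|_1\le P\omega^2$. Lemma B.2b gives $\|e_t''\|_\infty\le P\omega^2/\sqrt m$. Comparing $|e_t'|$ with $|e_t''|$ in each coordinate shows that $|r_t|\le2|e_t'|+4|e_t''|^2$. Hence

$$\|r_t\|\le2\rho+4\|e_t''\|_\infty\|e_t''\|\le2\rho+P\omega^3/\sqrt m\le2\rho+1.$$

This closes the induction and proves (a).

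(b) We have $b^\top(h_t-\bar h_t)=b^\top\bar D_te_t'+b^\top\bar D_te_t''+b^\top r_t$. The last two terms are $\pm P\omega^2/\sqrt m$, by Lemma B.2b and the bound on $\|r_s\|_1$. In the first, replacing $z_s$ by $\bar z_s$ costs the same amount.

(c) Fix $t$. Put $\beta_0=b$ and $\beta_k=V_{t-k+1}^\top\delta_{t,k-1}$, so that $\delta_{t,k}=D_{t-k}\beta_k$. Lemma B.2 gives $\|\bar\beta_k\|_\infty\le P/\sqrt m$. The diagonal matrix $E_k=D_{t-k}-\bar D_{t-k}$ has $\|E_k\|\le1$ and, by (a), $\|E_k\|_F\le P\omega$.

Assume inductively that $\|\beta_j-\bar\beta_j\|\le1$ for $j<k$. Since $\|V_s-V\|\le\omega/\sqrt m$, unrolling gives, for every $i\le k$,

$$\beta_i=\bar\beta_i+\sum_{j<i}Q_{t-j,t-i}^\top E_j\beta_j+\zeta_i,\qquad\|\zeta_i\|\le P\omega/\sqrt m. \tag{D.1}$$

By Lemma B.2b,

$$\|E_iQ_{t-j,t-i}^\top E_j\|\le\|E_i\|_F\|E_j\|_F\,P/\sqrt m.$$

Multiplying (D.1) by $E_i$ therefore gives $\|E_i\beta_i\|\le P\omega^2/\sqrt m$ for all $i\le k$. Substituting back into (D.1) gives $\|\beta_k-\bar\beta_k\|\le P\omega^2/\sqrt m\le1$, which closes the induction. Finally, $\delta_{t,k}-\bar\delta_{t,k}=\bar D_{t-k}(\beta_k-\bar\beta_k)+E_k\beta_k$. ∎

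## E The Exact-Gradient Kernel at Large Gain

Let $\chi=\lim_tg^2\dot H_t$, with $\dot H_t$ as in Section 5. Since $v_t\le g^2+1$, we have $\chi\ge cg$ for $g\ge1$. So $\chi>1$ at large gain. The next result is a recurrent analogue of the degeneration of feedforward tangent kernels [18]. Its constants depend on $g$ and $\sigma$.

**Proposition E.1.** *Suppose $\chi>1$, and let $x$ be uniform on $\{\pm1\}^L$. Every $f$ satisfies $\kappa_\infty\|f\|_{\Theta_\infty}^2\ge ce^{cL}\,\mathbb Ef(x)^2$.*

*Proof.* Let $x'$ be an independent copy of $x$, and consider their prefixes of length $t\ge2$. With conditional probability at least $1/2$, the two terms defining $S$ have nonpositive product. On this event $|S|\le(1-c)v_t$, and (2.1) gives $\dot H\le(1-c')\dot H_t$. In all cases $|S|\le v_t$ and $0\le\dot H\le\dot H_t$. Hence, for some $\theta<1$,

$$\big(\mathbb E\,\pi_k(x,x')^2\big)^{1/2}\le C\theta^k\pi_k(x,x).$$

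Since $\chi>1$, after increasing $\theta<1$ we also have $\pi_k(x,x)\le C\theta^{L-k}\pi_{L-1}(x,x)$. Summing over $k$ gives

$$\big(\mathbb E\,\Theta_\infty(x,x')^2\big)^{1/2}\le CL\theta^L\kappa_\infty.$$

The left side bounds the top eigenvalue of the kernel operator. That eigenvalue is at least $\mathbb Ef^2/\|f\|_{\Theta_\infty}^2$ [5]. ∎
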